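# The Most Dangerous Exclusive Structure beyond Homogeneity: Sharp Approximation Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** If at most $m-1$ of $n$ lines may claim together and all lines share a severity law, one dependence structure maximises every stop-loss premium (Mohammed, 2026). We determine how much of this survives for arbitrary admissible non-negative marginals with finite means. The best factor within which one $m$-exclusive structure can always match the worst-case premiums at all retentions is the value of an explicit linear programme. It is at most
$$H_{m-1}=1+\tfrac12+\dots+\tfrac1{m-1},$$
with equality if and only if $n\ge 2m-3$. Under joint exclusivity ($m=n\ge3$), it is given by a Fibonacci formula that rises from $3/2$ to $(35-\sqrt5)/20\approx1.638$. Severities arbitrarily close to a common constant already force these factors. For a general family of admissible claim patterns, the factor is one if the exclusions form a cograph and at least $3/2$ otherwise. It is at most $H_r$ for a matroid of rank $r$, whereas its largest value over all families on $n$ lines is of order $n\log n$.

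*Key words and phrases*: joint exclusivity; convex order; stop-loss premium; Tail Value-at-Risk; heterogeneous severities; matroids; cographs.

## 1 Introduction

A stress model is most useful when it is prudent for many contracts at once. If only the marginals of a portfolio are known, the co-monotonic coupling is such a model, since it maximises the stop-loss premium at every retention (Dhaene et al., 2002). Information on which claims can coincide usually rules this coupling out, and a substitute is then needed.

Mohammed (2026) formalised such information, extending the mutual exclusivity of Dhaene and Denuit (1999). Let $N=\{1,\dots,n\}$, and let $\mathcal K\subseteq2^N$ be a family of *admissible patterns*, that is, a family that is closed under taking subsets and contains all singletons. A non-negative random vector $X_N$ is *$\mathcal K$-exclusive* if its active set $\mathcal A=\{i:X_i>0\}$ lies in $\mathcal K$ almost surely. The cap $|\mathcal A|\le m-1$ defines *$m$-exclusivity*, and the case $m=n$ is *joint exclusivity* (JE).

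For lines with a common severity law, Mohammed (2026, Section 4.2) constructs an $m$-exclusive vector whose aggregate $S=\sum_iX_i$ is largest in convex order. For arbitrary marginals, the same section finds the worst-case Tail Value-at-Risk (TVaR), by a structure that depends on the level. A trivariate example in Appendix B of that paper shows that a convex-order maximum need not exist, but the size of the failure is left open.

Related work faces the same obstacle. Mao et al. (2022) replace a class of laws by its supremum in increasing convex order, which may lie outside the class. Lin et al. (2026) characterise the marginals for which one coupling attains the sharp bounds on an order statistic at all thresholds. We keep the model inside the class and ask: *how close can one exclusive structure come to the worst case at all retentions together?* The criterion below is analogous to those used for earliest arrival and incremental flows (Groß et al., 2012; Disser et al., 2024).

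Call marginals $F_1,\dots,F_n$ on $[0,\infty)$ *admissible* if they have finite means and the class $\mathcal E$ of $\mathcal K$-exclusive vectors with these marginals is non-empty. Write $\Pi_S(d)=\mathbb E[(S-d)_+]$ and $\overline\Pi(d)=\sup_{\mathcal E}\Pi_S(d)$.

**Definition 1.1.** A vector $X^\sharp_N\in\mathcal E$ with aggregate $S^\sharp$ is *$\gamma$-dangerous* if
$$\overline\Pi(d)\le\gamma\,\Pi_{S^\sharp}(d)\qquad\text{for all }d\ge0 .$$
The *stress factor* $\Gamma(\mathcal K)$ is the infimum of the $\gamma\ge1$ for which a $\gamma$-dangerous vector exists for all admissible marginals. For $m$-exclusivity on $n$ lines, it is denoted by $\Gamma_{n,m}$.

A $1$-dangerous vector is exactly a most dangerous structure in convex order.

We obtain three groups of results. First, we compute $\Gamma_{n,m}$ for all $2\le m\le n$ (Theorem 3.2), with closed forms for $n\ge2m-3$ and for JE (Corollary 3.3). The harmonic upper bound holds for every matroid, and hence for hierarchical caps (Theorem 3.1). Second, we identify the families for which no homogeneity is needed and show that no stress factor lies strictly between $1$ and $3/2$ (Theorem 3.5). Third, we show that the largest stress factor on $n$ lines is of order $n\log n$, and that it can grow linearly in $n$ even when at most three lines claim together (Theorem 3.6).

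Section 2 reduces the upper bounds to a scheduling problem, and Section 3 contains the main results. Section 4 restates them for TVaR and shows that the safest structure admits no such approximation. Section 5 concludes. The longer proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Notation and tools

For $x\in\mathbb R^n$ and $I\subseteq N$, let $x(I)=\sum_{i\in I}x_i$, and let $\mathbf 1_I$ be the indicator vector of $I$. Put
$$q_i=1-F_i(0),\qquad \tau=q(N),\qquad \mathcal Q=\operatorname{conv}\{\mathbf 1_I:I\in\mathcal K\},\qquad H_r=\sum_{j=1}^r\frac1j .$$
The class $\mathcal E$ is non-empty if and only if $q\in\mathcal Q$ (Mohammed, 2026, Theorem 3.22).

The laws in $\mathcal E$ form a weakly compact set, because the marginals are fixed and the permitted support is closed. On this set, $\Pi_S(d)=\mathbb E[S]-\mathbb E[\min\{S,d\}]$ is weakly continuous. The infimum in Definition 1.1 is therefore attained.

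We use three standard facts (Edmonds, 1970; Schrijver, 2003).

- **(M1)** The bases of maximum weight in a matroid, for any real weights, are the bases of a matroid.
- **(M2)** For a matroid on $E$ with rank function $\varrho$, the convex hull of the bases is the set of $y\ge0$ with $y(A)\le\varrho(A)$ for all $A\subseteq E$ and $y(E)=\varrho(E)$.
- **(M3)** Let $g_1,g_2$ be non-decreasing submodular functions on the subsets of a finite set $E$, both zero at $\emptyset$. The maximum of $y(E)$ over $y\ge0$ with $y(A)\le\min\{g_1(A),g_2(A)\}$ for all $A$ equals $\min_A\{g_1(E\setminus A)+g_2(A)\}$.

### 2.2 The worst case at one retention

The next programme adapts the worst-case TVaR programme of Mohammed (2026) to a general family. Here $\beta$ stands for the probability of a tail event, and $\lambda_i$ for the probability that line $i$ claims on it. For $d\ge0$, let
$$V(d)=\max\bigl\{\Phi(\lambda)-\beta d:\ \beta\in[0,1],\ \lambda\in\beta\mathcal Q,\ q-\lambda\in(1-\beta)\mathcal Q\bigr\},\tag{2.1}$$
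where
$$\Phi(\lambda)=\sum_{i\in N}\int_0^{\lambda_i}F_i^{-1}(1-u)\,\mathrm du .$$
The $i$-th integrand is non-increasing, and it is positive exactly for $u<q_i$.

Fix a maximiser $(\beta_d,\lambda^d)$ for every $d$. If $\beta_d>0$, let $\mathcal K_d$ consist of the patterns whose indicator vectors lie in the smallest face of $\mathcal Q$ containing $\lambda^d/\beta_d$.

**Lemma 2.1.**

(a) *The map $d\mapsto\beta_d$ is non-increasing, and $\overline\Pi(d)\le V(d)=\int_d^\infty\beta_x\,\mathrm dx$.*

(b) *If $\beta_d>0$, $I\in\mathcal K_d$ and $0<u_i<\lambda^d_i$ for $i\in I$, then $\sum_{i\in I}F_i^{-1}(1-u_i)\ge d$.*

*Proof.* (a) For $X_N\in\mathcal E$, the numbers $\beta=\mathbb P(S>d)$ and $\lambda_i=\mathbb P(S>d,X_i>0)$ are feasible in (2.1). The expectation of $X_i$ on an event of probability $\lambda_i$ is at most the $i$-th term of $\Phi(\lambda)$. Hence $\Pi_S(d)\le V(d)$.

The function $V$ is convex and Lipschitz, with subgradient $-\beta_d$ at $d$. This gives the monotonicity, and it gives the integral formula once $V(\infty)=0$ is known. As $(0,0)$ is feasible, $V\ge0$, so $\lambda_i^d\le\beta_d\le\Phi(q)/d$. Therefore $V(d)\le\Phi(\lambda^d)\to0$.

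(b) The point $\lambda^d/\beta_d$ is in the relative interior of a face containing $\mathbf 1_I$. Thus $(\beta_d-\varepsilon,\lambda^d-\varepsilon\mathbf 1_I)$ is feasible for small $\varepsilon>0$. If also $\varepsilon<\lambda_i^d-u_i$ for $i\in I$, optimality gives
$$\varepsilon d\le\Phi(\lambda^d)-\Phi(\lambda^d-\varepsilon\mathbf 1_I)\le\varepsilon\sum_{i\in I}F_i^{-1}(1-u_i).\qquad\square$$

By (b), every pattern of the face reaches the retention. The patterns may therefore be reweighted freely, which will allow different retentions to share the large claims.

### 2.3 Schedules

Fix $\gamma\ge1$. A *grid* is a finite sequence $d_1>\dots>d_p\ge0$ with $\beta_{d_1}>0$. Write $\beta_s,\lambda^s,\mathcal K_s$ for the objects attached to $d_s$, and let $w_s=\beta_s-\beta_{s-1}$, where the grid convention is $\beta_0=0$. Add a final index with
$$w_{p+1}=\gamma-\beta_p,\qquad\lambda^{p+1}=q,\qquad\mathcal K_{p+1}=\mathcal K .$$
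A *$\gamma$-schedule* consists of points $x^s\in\operatorname{conv}\{\mathbf 1_I:I\in\mathcal K_s\}$, $1\le s\le p+1$, such that
$$\sum_{s=1}^{p+1}w_sx^s=\gamma q\qquad\text{and}\qquad\sum_{s:\ \lambda^s_i\le t}w_sx^s_i\le\gamma t,\quad i\in N,\ t\ge0.\tag{2.2}$$

**Lemma 2.2.** *If every grid has a $\gamma$-schedule, then a $\gamma$-dangerous vector exists.*

*Proof.* Given a grid and a schedule, draw an index $s$ with probability $w_s/\gamma$. Then draw a pattern from $\mathcal K_s$ with mean indicator vector $x^s$.

For each line $i$, cut $(0,q_i)$ into consecutive intervals of lengths $w_sx_i^s/\gamma$, in non-decreasing order of $\lambda_i^s$. By (2.2), the intervals fill $(0,q_i)$, and the one indexed by $s$ ends no later than $\lambda_i^s$. If $s$ is drawn and $i$ is in the pattern, set $X_i=F_i^{-1}(1-U_i)$ with $U_i$ uniform on that interval. Otherwise set $X_i=0$. Then $X_N\in\mathcal E$.

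By Lemma 2.1(b), $S\ge d_s$ almost surely when $s\le p$ is drawn. Hence $\mathbb P(S\ge d_s)\ge\beta_s/\gamma$ for all $s\le p$.

For each $d$, the laws in $\mathcal E$ with $\mathbb P(S\ge d)\ge\beta_d/\gamma$ form a closed set, by the portmanteau theorem. We have shown that finitely many of these sets always intersect. By compactness, one law lies in all of them. Integrate over $d$ and apply Lemma 2.1(a). $\square$

Now let $\mathcal K$ be the family of independent sets of a matroid with rank function $\varrho$ and rank $r$. For a vector $b$ with $0\le b\le q$, put
$$R=\{i:b_i<q_i\},\qquad L_s=\{i:\lambda_i^s\le b_i\},\qquad B=\varrho(R)-q(R)+b(R)=\varrho(R)-\tau+b(N),$$
$$\xi_s=\min_{I\in\mathcal K_s}|I\cap L_s|,\qquad\psi_s=\varrho(R)-\max_{I\in\mathcal K_s}|I\setminus L_s| .$$
Since $N\setminus L_s\subseteq R$, both $\xi_s$ and $\psi_s$ lie in $\{0,\dots,r\}$. Since $q\in\mathcal Q$, we have $B\ge0$.

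**Proposition 2.3.** *For a matroid, a grid has a $\gamma$-schedule provided that, for all $0\le b\le q$,*
$$\sum_{s=1}^pw_s\xi_s\le\gamma\,b(N)\qquad\text{and}\qquad\sum_{s=1}^pw_s\psi_s\le\gamma B.\tag{2.3}$$

To verify (2.3), we use the following observation. Let $\zeta_s\in\{0,\dots,r\}$ and $t_1,\dots,t_r\ge0$, and suppose that $\zeta_s\ge j\ge1$ implies $\beta_s\le t_j$. Then
$$\sum_{s=1}^pw_s\zeta_s\le\sum_{j=1}^r\ \sum_{s\le p:\ \beta_s\le t_j}w_s\le\sum_{j=1}^rt_j.\tag{2.4}$$

## 3 Main Results

### 3.1 The harmonic bound

**Theorem 3.1.** *If $\mathcal K$ is the family of independent sets of a matroid of rank $r$, then $\Gamma(\mathcal K)\le H_r$.*

*Proof.* Fix a grid, a vector $0\le b\le q$ and $s\le p$. The point $\lambda^s/\beta_s$ is a mixture of patterns in $\mathcal K_s$. Hence $\beta_s\xi_s\le\lambda^s(L_s)\le b(N)$, and
$$\beta_s\psi_s\le\beta_s\varrho(R)-\lambda^s(N\setminus L_s)=\beta_s\varrho(R)-\lambda^s(R)+\lambda^s(R\cap L_s)\le B .$$
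The last step uses $\lambda^s(R\cap L_s)\le b(R)$ and $q(R)-\lambda^s(R)\le(1-\beta_s)\varrho(R)$.

Applying (2.4) with $t_j=b(N)/j$, and again with $t_j=B/j$, gives (2.3) for $\gamma=H_r$. Proposition 2.3 and Lemma 2.2 finish the proof. $\square$

The harmonic number comes from adding Markov-type bounds for an integer count, as in the inequality of Hommel (1983).

### 3.2 The exact factor along the $m$-exclusivity hierarchy

Let $2\le m\le n$, $c=m-1$ and $k=n-c$. For $b_1\ge\dots\ge b_n\ge0$ and $1\le j\le c$, define
$$t_j(b)=\min_{0\le l<j}\frac{b_{l+1}+\dots+b_{j+k}}{j-l}.$$
For unordered $b\ge0$, apply this definition to the decreasing rearrangement. For ordered $b$ and $t\ge0$,
$$\sum_{i\le j+k}\min\{b_i,t\}=\min_{0\le l\le j+k}(lt+b_{l+1}+\dots+b_{j+k}).$$
Consequently, for every $b\ge0$,
$$t\le t_j(b)\iff\sum_{i\in G}\min\{b_i,t\}\ge jt\ \text{ for some }G\subseteq N\text{ with }|G|\le j+k.\tag{3.1}$$
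Deleting an element of $G$ shows that $t_1(b)\ge\dots\ge t_c(b)$. When the $b_i$ are probabilities, $\min\{1,t_j(b)\}$ is the known sharp bound on the probability that at least $j$ of $j+k$ events occur (Rüger, 1978; Lin et al., 2026).

**Theorem 3.2.** *For all $2\le m\le n$,*
$$\Gamma_{n,m}=\max\Bigl\{\sum_{j=1}^{m-1}t_j(b):\ b_1\ge\dots\ge b_n\ge0,\ b(N)=1\Bigr\}.\tag{3.2}$$
*If $\gamma<\Gamma_{n,m}$, then for every small $\varepsilon>0$ there are marginals with $\tau=1$ that admit no $\gamma$-dangerous vector and under which each line has at most two positive values, all in $[1-\varepsilon,1]$.*

Each $t_j$ is a minimum of linear functions of the ordered vector, so (3.2) is a linear programme. The upper bound refines the proof of Theorem 3.1 and is given in Appendix A.

*Proof of the lower bound and of the last statement.* Let $b$ be feasible in (3.2), and let $\varepsilon\in(0,1)$. Line $i$ equals $1$ with probability $b_i/c$. For $2\le j\le c$, line $k+j$ also takes the *reduced value* $1-\varepsilon^{j-1}$ with probability $1/c$. All remaining mass is at zero. Then $\tau=1$, so the marginals are admissible. Put
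$$z_j=j+\sum_{l=j+1}^c(1-\varepsilon^{l-1}),\qquad0\le j\le c,$$
so that $z_j-z_{j-1}=\varepsilon^{j-1}$ and $z_c=c$.

For $X_N\in\mathcal E$, let $M$ be the number of components equal to $1$. Then $\mathbb E[M]=1/c$. At most $c-M$ reduced values can accompany these components, so $S\le z_M$. It follows that
$$\Pi_S(z_{j-1})\le(z_c-z_{j-1})\,\mathbb P(M\ge j)\le\frac{\varepsilon^{j-1}}{1-\varepsilon}\,\mathbb P(M\ge j).\tag{3.3}$$

Next fix $j$ with $t=t_j(b)>0$, and note that $t\le1$. By (3.1), there are numbers $0\le y_i\le\min\{b_i,t\}$, $i\le j+k$, with sum $jt$. Arcs of lengths $y_i/c$, placed consecutively on a circle of circumference $t/c$, cover each point exactly $j$ times (Mohammed, 2026, Lemma 3.1).

Regard this circle as an event of probability $t/c$. On it, let line $i\le j+k$ equal $1$ on its arc and $0$ elsewhere, and let the last $c-j$ lines take their reduced values. Exactly $c$ lines claim, and $S=z_j$. The unused claim probabilities total $1-t$, so they fit on disjoint events outside the circle. Hence
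$$\overline\Pi(z_{j-1})\ge\varepsilon^{j-1}t_j(b)/c .$$

By (3.3), a $\gamma$-dangerous vector satisfies $\gamma\,\mathbb P(M\ge j)\ge(1-\varepsilon)t_j(b)/c$ for all $j$. Summing over $j$ gives $\gamma\ge(1-\varepsilon)\sum_jt_j(b)$. $\square$

Let $f_0=0$, $f_1=1$ and $f_{j+1}=f_j+f_{j-1}$ be the Fibonacci numbers.

**Corollary 3.3.**

(a) *$H_{\min\{c,k+1\}}\le\Gamma_{n,m}\le\min\{H_c,\ 1+H_k\}$.*

(b) *$\Gamma_{n,m}=H_{m-1}$ if and only if $n\ge2m-3$. In that case, fixed-benefit covers suffice for the lower bound.*

(c) *For JE with $n\ge3$,*
$$\Gamma_{n,n}=\frac32+\frac{f_{n-2}-1}{2\,(f_{n-2}+f_n-1)} .$$
*This sequence is non-decreasing, with limit $(35-\sqrt5)/20$.*

**Table 1.** The stress factor of joint exclusivity.

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $\Gamma_{n,n}$ | $3/2$ | $3/2$ | $19/12$ | $8/5$ | $55/34$ | $13/8$ | $\approx1.6382$ |

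**Remark 3.4.** If all severities equal one, the theorem of Mohammed (2026) provides a $1$-dangerous vector. If they range over $[1-\varepsilon,1]$, for any $\varepsilon>0$, the best uniform factor is already $\Gamma_{n,m}$. That theorem therefore has no stable version in terms of relative premiums. The word *relative* matters, as the premiums at the upper retentions in (3.3) vanish with $\varepsilon$.

### 3.3 Families that need no homogeneity

The *forbidden groups* of $\mathcal K$ are the minimal sets outside it. If all of them are pairs, they are the edges of the *exclusion graph*. A *cograph* is a graph with no induced path on four vertices.

**Theorem 3.5.** *The following are equivalent:*

(a) *for all admissible marginals, $\mathcal E$ contains a most dangerous structure in convex order;*

(b) *$\Gamma(\mathcal K)<3/2$;*

(c) *all forbidden groups are pairs, and the exclusion graph is a cograph.*

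*Proof.* Clearly (a) implies (b).

Assume (b). Restricting $\mathcal K$ to a subset of the lines cannot increase the stress factor, because the other lines may be taken to be zero. On a forbidden group with at least three lines, the restriction is JE. Corollary 3.3(c) therefore excludes such groups.

On an induced path with four vertices, the admissible pairs are, after relabelling, $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$. Give these lines the claim probability $1/4$ and the benefits $1-\varepsilon,1,1,1-\varepsilon$. With $\pi=\mathbb P(\mathcal A=\{2,3\})$,
$$\Pi_S(2-\varepsilon)=\varepsilon\pi,\qquad\Pi_S(1)\le\mathbb P(|\mathcal A|=2)\le\tfrac12-\pi .$$
Using only the middle pair gives $\overline\Pi(2-\varepsilon)=\varepsilon/4$. Using only the outer pairs gives $\overline\Pi(1)\ge(1-\varepsilon)/2$. A $\gamma$-dangerous vector thus has $\gamma\pi\ge1/4$ and $\gamma(\frac12-\pi)\ge(1-\varepsilon)/2$, whence $\gamma\ge\frac32-\varepsilon$. This contradicts (b) for small $\varepsilon$, so (c) holds.

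Assume (c) and argue by induction on $n$, the case $n=1$ being trivial. A cograph on at least two vertices splits into non-empty parts $N_1,N_2$ that are joined either by no edges or by all edges (Seinsche, 1974). Take a most dangerous vector on each part, with aggregates $S_1^\sharp,S_2^\sharp$. Let $S_1,S_2$ be the partial sums of any $X_N\in\mathcal E$.

If no edges join the parts, couple the two vectors so that $S_1^\sharp$ and $S_2^\sharp$ are co-monotonic. Subadditivity and co-monotonic additivity of TVaR give $S_1+S_2\le_{\rm cx}S_1^\sharp+S_2^\sharp$.

If all edges join the parts, then $S_1S_2=0$, so $\Pi_S=\Pi_{S_1}+\Pi_{S_2}$ on $[0,\infty)$. The formula $\mathbb P(Z>0)=\lim_{d\downarrow0}(\mathbb E[Z]-\Pi_Z(d))/d$ shows that $\mathbb P(S_j^\sharp>0)\le\mathbb P(S_j>0)$. The two vectors can therefore be made non-zero on disjoint events. Their joint aggregate has stop-loss transform $\Pi_{S_1^\sharp}+\Pi_{S_2^\sharp}\ge\Pi_S$. $\square$

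### 3.4 General families of admissible patterns

Outside matroids, a bound on the number of simultaneous claims no longer controls the stress factor.

**Theorem 3.6.**

(a) *Every family on $n$ lines satisfies $\Gamma(\mathcal K)\le n\log n+2\log(n+1)+2$.*

(b) *For every integer $\nu\ge2$ and $h=2^\nu$, some family on $16h+4$ lines has $\Gamma(\mathcal K)\ge\nu h/18$. Hence the largest stress factor on $n$ lines is of exact order $n\log n$.*

(c) *For every integer $K\ge1$, some family on $3K+4$ lines, all of whose patterns have at most three lines, has $\Gamma(\mathcal K)\ge K/9$.*

*The lower bounds use fixed-benefit covers only.*

In both constructions, $q$ lies close to a facet of the convex hull of the largest patterns. The small slack acts as a budget. More severe patterns consume it at geometrically increasing rates, and each retention needs all of it to attain the premium that we compare against.

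## 4 Further Discussion

### 4.1 Convex payoffs and Tail Value-at-Risk

**Proposition 4.1.** *For $\gamma\ge1$ and $X_N^\sharp\in\mathcal E$, the following are equivalent:*

(a) *$X_N^\sharp$ is $\gamma$-dangerous;*

(b) *$\mathbb E[g(S)]\le\gamma\,\mathbb E[g(S^\sharp)]$ for all $X_N\in\mathcal E$ and all non-decreasing convex $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$;*

(c) *$\mathrm{TVaR}_{1-\beta}(S)\le\mathrm{TVaR}_{1-\beta/\gamma}(S^\sharp)$ for all $X_N\in\mathcal E$ and $\beta\in(0,1)$.*

*Proof.* The functions in (b) are the non-negative mixtures of the payoffs $(x-d)_+$, $d\ge0$. Thus (a) and (b) are equivalent. For integrable $Z\ge0$, we have the standard dual formulas
$$\mathrm{TVaR}_{1-\beta}(Z)=\min_{d\ge0}\{d+\Pi_Z(d)/\beta\},\qquad\Pi_Z(d)=\sup_{0<\beta<1}\beta\{\mathrm{TVaR}_{1-\beta}(Z)-d\}.$$
The first shows that (a) implies (c), and the second gives the converse. $\square$

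The stress factor is thus the exact multiplier of return periods that makes one model prudent at all levels. For example, every admissible JE portfolio, of any size, has a JE structure whose TVaR at return period $1.64\,T$ covers the worst-case TVaR at return period $T$, for all $T>1$. Its $99.4\%$ TVaR covers the worst-case $99\%$ TVaR.

### 4.2 The safest structure

Mohammed (2026, Section 4.2) also finds a safest structure in the frequency–severity class $X_i=B_iY_i$, where the claim indicators $B_i$ are independent of exchangeable severities $Y_i$. That paper shows that the minimum can disappear without exchangeability. In fact, no finite factor restores it.

**Proposition 4.2.** *For every $\gamma\ge1$, there is a frequency–severity class with $n=3$, $q_i=1/2$ and independent severities in $[1,4]$ in which no member satisfies $\Pi_{S^*}(d)\le\gamma\,\Pi_S(d)$ for all $d\ge0$ and all JE members $X_N$.*

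*Proof.* Let $Y_3=3$. Let $Y_1,Y_2$ independently equal $4$ with probability $\varepsilon$ and $1$ otherwise. The equally likely patterns $\{1,3\}$ and $\{2\}$ give $\Pi_S(7)=0$. The equally likely patterns $\{1,2\}$ and $\{3\}$ give $\Pi_S(5)=\frac32\varepsilon^2$.

A member with the stated property has $\Pi_{S^*}(7)=0$, so lines 1 and 2 never claim together. Exactly one of them then accompanies every claim of line 3, and $\Pi_{S^*}(5)=\varepsilon$. This forces $\gamma\ge2/(3\varepsilon)$, which fails for small $\varepsilon$. $\square$

## 5 Conclusions

The most dangerous $m$-exclusive structure extends to arbitrary admissible marginals at the factor $\Gamma_{n,m}$ and at no smaller one. The factor stays below $1.64$ under JE and equals $H_{m-1}$ once $n\ge2m-3$. Among general families, it equals one exactly for cographs, is at most harmonic in the rank for matroids, and is of order $n\log n$ in the worst case.

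We have not determined the exact factor of every matroid or the leading constant in Theorem 3.6. Other open questions are the best ratio between TVaRs at a common level, and the factor for the total loss when the cap concerns exceedances of positive thresholds.

## Appendix A Proofs

### A.1 Proofs for Section 2

*Proof of Proposition 2.3.* Add a set $D$ of $r$ dummy lines. The $r$-subsets $J\subseteq N\cup D$ with $J\cap N\in\mathcal K$ are the bases of a matroid, namely the truncation to rank $r$ of the direct sum of $\mathcal K$ and the free matroid on $D$.

Every face of $\mathcal Q$ is the set of maximisers of a linear function. By (M1), with weight zero on $D$, the bases with $J\cap N\in\mathcal K_s$ form a matroid. Call its rank function $\varrho_s$.

On the subsets of $E=\{1,\dots,p+1\}\times(N\cup D)$, define
$$g_1(A)=\sum_{s=1}^{p+1}w_s\,\varrho_s(\{i:(s,i)\in A\}),$$
$$g_2(A)=\gamma\sum_{i\in N}b_i(A)+\gamma(r-\tau)\,\mathbb 1\{A\text{ involves a dummy line}\},$$
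where $b_i(A)=\max\{\lambda_i^s:(s,i)\in A\}$ and $\max\emptyset=0$. Both functions are non-decreasing, submodular and zero at $\emptyset$.

We claim that $g_1(E\setminus A)+g_2(A)\ge\gamma r$ for every $A$. Let $b=b(A)$, so that $0\le b\le q$. The set $E\setminus A$ contains every $(s,i)$ with $i\in N\setminus L_s$. Note that $\xi_{p+1}=\psi_{p+1}=0$ and $\sum_sw_s=\gamma$.

If $A$ involves no dummy line, use $\varrho_s((N\setminus L_s)\cup D)=r-\xi_s$ and (2.3) to obtain
$$g_1(E\setminus A)+g_2(A)\ge\gamma r-\sum_sw_s\xi_s+\gamma b(N)\ge\gamma r .$$
Otherwise, use $\varrho_s(N\setminus L_s)=\varrho(R)-\psi_s$ and (2.3) to obtain
$$g_1(E\setminus A)+g_2(A)\ge\gamma\bigl(\varrho(R)-B+b(N)+r-\tau\bigr)=\gamma r .$$

As $g_1(E)=\gamma r$, (M3) gives a vector $y=(y_i^s)\ge0$ with $y(E)=\gamma r$ that is dominated by $g_1$ and $g_2$. Each block $y^s$ has total at most $w_sr$, hence exactly $w_sr$. By (M2), its restriction to $N$ is $w_sx^s$ for some $x^s\in\operatorname{conv}\{\mathbf 1_I:I\in\mathcal K_s\}$.

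For fixed $i\in N$, domination by $g_2$ on $\{(s,i):\lambda_i^s\le t\}$ gives the inequalities in (2.2). In particular, line $i$ receives at most $\gamma q_i$ in total. The dummy lines together receive at most $\gamma(r-\tau)$. These bounds add up to $\gamma r$, so all of them are equalities. This is the identity in (2.2). $\square$

### A.2 Proofs for Section 3

*Proof of the upper bound in Theorem 3.2.* Let $\gamma$ be the right-hand side of (3.2). Then $\gamma\ge1$, and $\sum_jt_j(b)\le\gamma\,b(N)$ for all $b\ge0$. We verify (2.3) for a given grid and a given $0\le b\le q$. Fix $s\le p$ and drop it from the notation.

*Step 1: the face.* Here $\mathcal Q=\{x\in[0,1]^n:x(N)\le c\}$. Let $O=\{i:\lambda_i=\beta\}$, and call $\lambda$ *saturated* if $\lambda(N)=c\beta$. The patterns of $\mathcal K_s$ are the sets that contain $O$, avoid the lines with $\lambda_i=0$, and have at most $c$ elements, with exactly $c$ in the saturated case.

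Start from $O$ and add lines of $N\setminus L$ before any others. This shows that
$$\max_{I\in\mathcal K_s}|I\setminus L|=\min\{n-|L|,\ c-|O\cap L|\}=c-\chi,\qquad\chi=\max\{|L|-k,\ |O\cap L|\}.$$
Hence $\psi=\chi-(c-|R|)_+$. Moreover, $\xi=\chi$ if $\lambda$ is saturated, and $\xi=|O\cap L|$ if not.

If $\lambda$ is not saturated, then $\lambda_i=\min\{q_i,\beta\}$ for every $i$. Otherwise a small increase of $\lambda_i$ would be feasible in (2.1) and would raise $\Phi$. Since $\lambda_i<q_i$ on $L\cap R$, it follows that
$$L\cap R\subseteq O\qquad\text{if }\lambda\text{ is not saturated}.\tag{A.1}$$

*Step 2: the first inequality.* We show that $\xi\ge1$ implies $\beta\le t_\xi(b)$. If $\xi=|O\cap L|$, take $G=O\cap L$ in (3.1). Otherwise $\lambda$ is saturated and $\xi=|L|-k$. Then $G=L$ works, because
$$\sum_{i\in L}\min\{b_i,\beta\}\ge\lambda(L)\ge c\beta-(n-|L|)\beta=\xi\beta .$$
As $t_j(b)$ is non-increasing in $j$, (2.4) gives the first inequality in (2.3).

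*Step 3: the second inequality when $|R|\ge c$.* Now $|N\setminus R|\le k$, so $|L|-k\le|L\cap R|$. With (A.1), this gives $\psi=\chi=\xi$, whether or not $\lambda$ is saturated. Also $B=c-\tau+b(N)\ge b(N)$. Step 2 therefore applies.

*Step 4: the second inequality when $|R|<c$.* Put $Z=|R|-q(R)$, and choose $G_0\subseteq N\setminus R$ with $|G_0|=k$. Let $b'$ equal $b$ on $R$, $Z/k$ on $G_0$, and $0$ elsewhere. The vector $b'$ does not depend on $s$, and $b'(N)=B$. By (2.4), it suffices to show that $\psi\ge1$ implies $\beta\le t_\psi(b')$.

The lines of $G_0$ contribute $\min\{Z,k\beta\}$ to the sum in (3.1) for $b'$ at $t=\beta$. Since $q_i-\lambda_i\le1-\beta$,
$$\sum_{i\in R}(\beta-\lambda_i)\le Z.\tag{A.2}$$
Since $N\setminus R\subseteq L$, Step 1 gives
$$\psi=\max\{|L\cap R|,\ |O\cap L\cap R|+u\},\qquad u=|O\setminus R|+|R|-c\le k .$$

Suppose first that $\psi=|L\cap R|$. The shortfall $\sum_{i\in L\cap R}(\beta-\lambda_i)$ is at most $Z$, by (A.2). It is also at most $k\beta$: in the saturated case the shortfall over all of $N$ is $k\beta$, and otherwise (A.1) applies. As $\min\{b_i',\beta\}\ge\lambda_i$ on $L\cap R$, the set $G=(L\cap R)\cup G_0$ satisfies (3.1) with $j=\psi$.

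In the remaining case, $\psi=|O\cap L\cap R|+u$ and $u\ge1$. From $\lambda(N)\le c\beta$ and (A.2),
$$u\beta=\lambda(O\setminus R)+|R|\beta-c\beta\le|R|\beta-\lambda(R)\le Z .$$
Thus $u\beta\le\min\{Z,k\beta\}$, and $G=(O\cap L\cap R)\cup G_0$ satisfies (3.1) with $j=\psi$.

Proposition 2.3 and Lemma 2.2 now give $\Gamma_{n,m}\le\gamma$. $\square$

*Proof of Corollary 3.3.* (a) Let $h=\min\{c,k+1\}$, and let $b$ be uniform on the first $h$ lines. Then $t_j(b)=1/j$ for $j\le h$, which gives the lower bound.

The choice $l=0$ gives $t_j(b)\le1/j$ for all feasible $b$, and hence the bound $H_c$. Now choose $l=(j-k)_+$ instead. Each $b_i$ occurs for at most $2k$ indices $j$, with coefficient $1/\min\{j,k\}$. Its total coefficient is at most $\sum_{j=1}^{2k}1/\min\{j,k\}=H_k+1$.

(b) The condition $n\ge2m-3$ means $c\le k+1$, so it is sufficient by (a). The vector $b$ used there vanishes on the lines that carry reduced values. Every line thus has at most one positive value. Conversely, $\sum_jt_j(b)=H_c$ requires $t_1(b)=1$ and $t_c(b)>0$. The first condition confines $b$ to the first $k+1$ lines, and the second forces $b_c>0$.

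(c) Here $k=1$. Put $\ell_j=f_{j-2}+f_j-1$ for $j\ge2$, and $\theta_j=(f_{j-2}-1)/\ell_j$ for $j\ge3$. The sequence $\theta_j$ is non-decreasing, because
$$(f_{j-1}-1)f_j-(f_{j-2}-1)f_{j+1}=f_{j-1}+(-1)^j\ge0 .$$
Its limit is $1/(1+\varphi^2)$, where $\varphi=(1+\sqrt5)/2$. It remains to show that $\Gamma_{n,n}=(3+\theta)/2$, where $\theta=\theta_n$.

For the lower bound, take $b_1=f_{n-2}$ and $b_i=f_{n-i}$ for $i\ge2$. Then $b(N)=\ell_n$, $t_1(b)=2f_{n-2}$ and $t_2(b)=f_{n-2}+f_{n-3}/2$. For $j\ge3$, the identity $b_j+b_{j+1}=b_{j-1}$ gives $t_j(b)=b_{j-1}$. Hence
$$\sum_{j=1}^{n-1}t_j(b)=3f_{n-2}+\tfrac12f_{n-3}+f_n-2=\frac{3+\theta}{2}\,\ell_n .$$

For the upper bound, let $a_j=\frac12(\theta\ell_j-f_{j-2}+1)$ for $2\le j\le n$. Then
$$a_2=\tfrac12,\qquad a_3=\theta,\qquad a_n=0,\qquad a_{j-1}+a_j-a_{j+1}=\tfrac12(1-\theta)\quad(3\le j\le n-1).$$
We have $a_j\ge0$, since $\theta_j\le\theta$ for $3\le j\le n$. We also have $a_j\le\frac12$, since $\theta\le1/(1+\varphi^2)$ and $f_j-\varphi^2f_{j-2}=(-1/\varphi)^{j-2}\le1$.

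Average the bounds on $t_j$ for $l=j-2$ and $l=j-1$, with weights $2a_j$ and $1-2a_j$. This gives
$$t_j(b)\le a_jb_{j-1}+(1-a_j)(b_j+b_{j+1}),\qquad2\le j\le n-1 .$$
Adding these inequalities to $t_1(b)=b_1+b_2$, and using $b_2\le b_1$, yields
$$\sum_{j=1}^{n-1}t_j(b)\le\tfrac32b_1+\bigl(\tfrac32+\theta\bigr)b_2+\frac{3+\theta}2\sum_{i=3}^{n-1}b_i+b_n\le\frac{3+\theta}2\,b(N).\qquad\square$$

*Proof of Theorem 3.6(a).* Let $\Delta=n^{n/2}$ and $\gamma=2+2\log((n+1)\Delta)$, which is the stated bound. Fix a grid. For $s\le p$, Carathéodory's theorem writes $\lambda^s/\beta_s$ as a mixture of at most $n+1$ patterns of $\mathcal K_s$. Discard the patterns of weight below $1/(2n+2)$ and renormalise. This at most doubles the remaining weights. Call the resulting point $x^s$.

Let $a$ be an affine function whose values at the vertices of $\mathcal Q$ are integers in $[0,\Delta]$. Suppose that $\beta_s\,a(\lambda^s/\beta_s)\le t$. Then $a(x^s)\le\min\{\Delta,2t/\beta_s\}$. If $a(x^s)>0$, some retained pattern has $a\ge1$, so $\beta_s\le(2n+2)t$. The combined bound is non-increasing in $\beta_s$. Hence
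$$\sum_{s\le p:\ \beta_sa(\lambda^s/\beta_s)\le t}w_s\,a(x^s)\le\int_0^{(2n+2)t}\min\{\Delta,2t/\beta\}\,\mathrm d\beta=\gamma t.\tag{A.3}$$

Define $x^{p+1}$ by the identity in (2.2). We check that it lies in $\mathcal Q$. The polytope $\mathcal Q$ is full-dimensional, so each facet inequality can be written as
$$a(x)=\pm\det(v_1-x,\dots,v_n-x)\ge0,$$
where $v_1,\dots,v_n$ are affinely independent vertices of the facet. This function is affine. By Hadamard's inequality, its values at the vertices are integers in $[0,\Delta]$.

Feasibility in (2.1) gives $\beta_sa(\lambda^s/\beta_s)\le a(q)$ for all $s\le p$. Therefore (A.3) yields
$$w_{p+1}\,a(x^{p+1})=\gamma a(q)-\sum_{s\le p}w_sa(x^s)\ge0 .$$
As $w_{p+1}>0$, we conclude that $x^{p+1}\in\mathcal Q$.

For $t<q_i$, the inequality in (2.2) is (A.3) with $a(x)=x_i$. For $t\ge q_i$, it follows from the identity. Lemma 2.2 completes the proof. $\square$

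Both lower bounds rest on the next lemma, in which sets are identified with their indicator vectors.

**Lemma A.1.** *Let $\mathcal B=\mathcal B_0\cup\{I_1,\dots,I_K\}$ consist of $r$-subsets of $N$, where $r\ge2$ and $\mathcal B_0\ne\emptyset$. Let $\mathcal K$ consist of their subsets and all singletons. Let $a,v\in\mathbb R^n$, and write $\alpha_s=a(I_s)$ and $\sigma_s=v(I_s)$. Suppose that:*

(i) *the affine hull of $\mathcal B_0$ has codimension one in that of $\mathcal B$;*

(ii) *all $\alpha_s$ and $\sigma_s$ are positive, with $\alpha_{s+1}\ge\frac32\alpha_s$ and $\sigma_s\ge\frac32\sigma_{s+1}$ for $s<K$;*

(iii) *$a(I)=0$ and $v(I)\ge\frac32\sigma_1$ for all $I\in\mathcal B_0$.*

*Then there are admissible fixed-benefit marginals for which every $\gamma$-dangerous vector has $\gamma\ge K/9$.*

*Proof.* Let $x^0$ be the average of the members of $\mathcal B_0$. It lies in the relative interior of $\operatorname{conv}\mathcal B_0$. For small $\delta>0$, put
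$$q=(1-\delta/\alpha_1)\,x^0+(\delta/\alpha_1)\,\mathbf 1_{I_1}.$$
Line $i$ pays $C-v_i$ with probability $q_i$. Here $C$ is so large that all benefits and all retentions $d_s=rC-\frac32\sigma_s$ are positive. Since $\tau=r$, every $X_N\in\mathcal E$ has $\mathcal A\in\mathcal B$ almost surely. Thus $S=rC-v(\mathcal A)$ and $\mathbb E[a(\mathcal A)]=\delta$.

The point
$$\frac{q-(\delta/\alpha_s)\mathbf 1_{I_s}}{1-\delta/\alpha_s}$$
lies in the affine hull of $\mathcal B$ and is orthogonal to $a$. By (i), it lies in the affine hull of $\mathcal B_0$. It tends to $x^0$ as $\delta\downarrow0$, so it belongs to $\operatorname{conv}\mathcal B_0$ for all $s$ once $\delta$ is small. For each $s$, some member of $\mathcal E$ therefore has $\mathbb P(\mathcal A=I_s)=\delta/\alpha_s$. This gives $\overline\Pi(d_s)\ge\sigma_s\delta/(2\alpha_s)$.

By (ii) and (iii), every member of $\mathcal E$ satisfies $\Pi_S(d_s)\le\frac32\sigma_s\pi_s$, where $\pi_s=\mathbb P(\mathcal A\in\{I_s,\dots,I_K\})$. A $\gamma$-dangerous vector thus has $\pi_s\ge\delta/(3\gamma\alpha_s)$. With $\alpha_0=0$,
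$$\delta=\sum_{s=1}^K(\alpha_s-\alpha_{s-1})\,\pi_s\ge\sum_{s=1}^K\frac{\alpha_s}3\cdot\frac{\delta}{3\gamma\alpha_s}=\frac{K\delta}{9\gamma}.\qquad\square$$

*Proof of Theorem 3.6(c).* For $1\le s\le K$, take two lines $P_s,P_s'$ of $a$-weight $2^s$ and one line $M_s$ of $a$-weight $-2^s$. Add four lines $C_1,\dots,C_4$ of $a$-weight zero. Let $\mathcal B_0$ consist of all triples of total weight zero, and let $I_s=\{P_s,C_1,C_2\}$.

Let $v$ equal $2^{-s}$ on $P_s$, zero on $C_1$ and $C_2$, and one elsewhere. Then (ii) holds. So does (iii), because every triple in $\mathcal B_0$ contains $C_3$, $C_4$ or some $M_s$.

A vector orthogonal to $\mathcal B_0$ vanishes on the $C_j$, by the four triples among them. The triples $\{P_s,M_s,C_1\}$, $\{P_s',M_s,C_1\}$ and $\{P_s,P_s',M_{s+1}\}$ then make it a multiple of $a$. Hence $\mathcal B_0$ has affine dimension $n-2$, while $\mathcal B$ has affine dimension $n-1$. This is (i), and Lemma A.1 applies. $\square$

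*Proof of Theorem 3.6(b).* The use of Hadamard matrices to force large weights goes back to Håstad (1994); see also Alon and Vũ (1997). The existence of geometric sequences of order $n\log n$ subset sums is attributed to Goldmann; see Radzik (1998) and Goemans et al. (2017). We need both properties for the same weights, and verify them directly.

*Step 1: rigid weights.* Identify $0,\dots,h-1$ with their vectors of $\nu$ binary digits. Let $W_{ix}=(-1)^{\langle i,x\rangle}$, so that $W^2$ is $h$ times the identity. Put $y_i=h^i$ and $u=Wy$. Let $g=(y,u,-y,-u)$, indexed by a set $E$ of size $4h$. Every combination of the entries of $y$ and $u$ with coefficients in $\{-1,0,1\}$ is a subset sum of $g$.

Suppose that $g'$ sums to zero on every subset on which $g$ does. The pairs of opposite entries show that $g'=(y',u',-y',-u')$. The relations $u=Wy$ and $y_{i+1}=(Wu)_i$, $i\le h-2$, have coefficients $\pm1$, so they hold for $g'$ too. Hence $y'_{i+1}=hy_i'$, and $g'$ is a multiple of $g$. The zero-sum subsets of $E$, which include $\emptyset$, therefore have affine dimension $4h-1$.

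*Step 2: many scales.* Fix $i$ and a set $P$ of $l\ge1$ positions at which $i$ has the digit one. Orthogonality of characters gives
$$\sum_{x:\ x=0\text{ on }P}W_{ix}u_x=2^{\nu-l}\sum_{j:\ j=i\text{ off }P}h^j .$$
The largest index in the last sum is $i$, and $h\ge4$. The value thus lies between $2^{\nu(i+1)-l}$ and $\frac43\cdot2^{\nu(i+1)-l}$.

Distinct pairs $(i,l)$ give distinct exponents. The number of pairs is the total number of ones in the binary expansions, namely $K=\nu h/2$. After sorting, we obtain sets $J_1,\dots,J_K\subseteq E$ with $g(J_{s+1})\ge\frac32g(J_s)>0$.

*Step 3: the family.* Let $E^*$ be the disjoint union of $E$, a copy $E'$ of $E$, and two further elements $e_1,e_2$. Give each $e\in E^*$ a partner $\bar e$. The elements and their partners are the $16h+4$ lines. For $J\subseteq E^*$, put
$$\widehat J=J\cup\{\bar e:e\in E^*\setminus J\}.$$
All these sets have size $8h+2$, and the map $J\mapsto\widehat J$ is affine and injective.

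Let $a$ equal $g$ on $E$ and vanish elsewhere. Let $v$ equal $g$ on $E'$, equal a large constant on $e_1$ and $e_2$, and vanish elsewhere. With $J'_s$ denoting the copy of $J_s$ in $E'$, put
$$\mathcal B_0=\bigl\{\widehat J:\ a(J)=0,\ J\cap\{e_1,e_2\}\neq\emptyset\bigr\},\qquad I_s=\widehat{J_s\cup J'_{K+1-s}} .$$

Step 2 gives (ii), and the large constant gives (iii). The sets $J$ underlying $\mathcal B_0$ form the product of three families: the zero-sum subsets of $E$, all subsets of $E'$, and the non-empty subsets of $\{e_1,e_2\}$. Hence $\mathcal B_0$ has affine dimension $(4h-1)+4h+2=8h+1$. Since $a(I_1)>0$, the family $\mathcal B$ has affine dimension $8h+2$, which proves (i). Lemma A.1 gives $\Gamma(\mathcal K)\ge\nu h/18$.

For general $n\ge68$, take the largest $h=2^\nu$ with $16h+4\le n$, and let the remaining lines be zero. Together with part (a), this gives the order $n\log n$. $\square$
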